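# Optimal Strategies for And-Or Trees Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract:** An "and-or tree" combines the outcomes of independent experiments, each with a cost and a success probability. A "strategy" performs experiments, adaptively, until the value of the tree is known. The strategy of least expected cost is easy to find when the tree has depth two [BÜ00, GHJM06]. At any depth, the best *fixed order* of unit-cost experiments can be approximated within a constant factor [HHL22]. For structures that resist optimization, [Gre93] proposes hill-climbing, and reports a simulation on a single disjunction in which the local optima found were close to the global optimum. This paper shows that, under standard assumptions, no efficient method has such a guarantee on and-or trees. It is NP-hard to approximate the optimal expected cost within *any* constant factor, already at depth four. At unrestricted depth, this holds even when every experiment is a fair coin of unit cost. If NP has no quasi-polynomial algorithms, the factor can be raised to a fixed power of $\log n$.

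## 1 Introduction

An "experiment" $e$ has a cost $c(e)>0$ and succeeds with probability $p(e)\in(0,1)$, independently of all other experiments. A "strategy" $\Theta$ is a decision tree over a finite set of experiments. It chooses each experiment in light of the earlier outcomes, never repeats one, and may stop at any point. Its *record* is the list of the experiments it performed, with their outcomes. We write $C[\Theta]$ for its expected total cost.

**Definition 1** *An "and-or tree" $T$ is a rooted tree whose internal nodes are labeled AND or OR, and whose $n$ leaves are distinct experiments. Its depth is the largest number of internal nodes on a path from the root. A strategy "resolves" $T$ iff its record always determines the value of the root, and*
$$\mathrm{opt}(T)\;=\;\min\{\,C[\Theta] : \Theta \text{ resolves } T\,\}.$$
*An algorithm "approximates within $\alpha$" iff, given $T$ with its rational costs and probabilities, it returns a number between $\mathrm{opt}(T)$ and $\alpha\cdot\mathrm{opt}(T)$.* □

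This task is also known as sequential testing of series-parallel systems, and as stochastic evaluation of read-once formulas. Our main result is the following.

**Theorem 1** *For every constant $\alpha\ge1$, approximating within $\alpha$ is NP-hard on each of these classes:*

*(a) trees of depth four;*

*(b) trees of depth five in which every cost is $1$;*

*(c) trees in which every cost is $1$ and every probability is $1/2$.*

*Moreover, there is a constant $\beta>0$ such that no polynomial-time algorithm approximates within $(\log n)^{\beta}$ on any of these classes, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

The reduction is from vertex cover. Throughout, $G$ is a graph with vertex set $V$, with $m\ge2$ edges, and with all degrees between 1 and 3. Its smallest vertex cover has size $\tau$. Given an integer $h\ge1$, we put
$$g\;=\;1+\frac{\tau}{m}\;\in\;\Big[\frac43,\,2\Big],\qquad\qquad \mu\;=\;\frac{1}{100\cdot 20^h\, m}. \tag{1}$$

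**Theorem 2** *From $G$ and $h$ one can construct, in time $m^{2^{O(h)}}$, a number $\pi>0$ and an and-or tree $T$ of depth four such that*
$$\frac{g^h}{5}\;\le\;\pi\cdot\mathrm{opt}(T)\;\le\;11\,g^h .$$
*All probabilities in $T$ are at most $1/2$, and all costs and probabilities are ratios of integers of magnitude at most $m^{2^{O(h)}}$.*

A small uncertainty about $\tau$ thus becomes an arbitrarily large uncertainty about $\mathrm{opt}(T)$. Section 2 produces the power $g^h$ in a structure that is allowed to use an experiment many times. Section 3 converts that structure into a tree, which uses each experiment once. Section 4 gives the consequences for hill-climbing and discusses earlier work. Appendix A contains all proofs.

## 2 The AMPLIFY Construction

A "rule set" $F$ consists of some experiments and a family of subsets of them, called *rules*. Rules may overlap. A rule is *true* if all of its experiments succeed. Let $N$ be the number of true rules. All of our rule sets have $\mathbb E N=\mu$. For a strategy on $F$, define
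$$L\;=\;\frac{\mathbb E[\,N\mid \text{record}\,]}{\mu}.$$
As $\mathbb E L=1$, we have $\mathbb E(1-L)_+=\mathbb E(L-1)_+$, where $z_+=\max\{z,0\}$. This quantity measures how much the strategy has learned about whether any rule is true.

**Definition 2** *A rule set is "$u$-listable" iff some strategy with $C[\Theta]\le u$ determines the truth value of every rule. It is "$(\kappa,\delta)$-opaque" iff every strategy $\Theta$ satisfies*
$$\mathbb E(1-L)_+\;\le\;\frac{C[\Theta]}{\kappa}+\delta .$$
*It is "$R$-colored" iff its experiments have been assigned colors from $\{1,\dots,R\}$ so that no rule contains two experiments of one color.* □

Figure 1 builds a rule set for which $u$ and $\kappa$ are both close to $g^h$. The construction does not need to know $\tau$.

```
Algorithm AMPLIFY(G, h)
  Let F_0 be one experiment (cost 1, probability μ), forming the only rule.
  For j = 0..h−1 do
     Build M = μ^(−5) disjoint "cells", each containing
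        an "entry" F^0:  a copy of F_j;
        for each vertex v, a copy F^v of F_j, with costs multiplied by 1/(mμ);
        an "exit" w:  one experiment, with cost μ^(−2) and probability μ^3/m.
     The rules of a cell are all sets  t^0 ∪ t^u ∪ t^v ∪ {w},
        where uv is an edge and t^0, t^u, t^v are rules of F^0, F^u, F^v.
     Let F_(j+1) be the union of the M cells, with every cost divided by M.
  Return F_h.
End AMPLIFY
```
Figure 1: Code for the AMPLIFY Construction

**Lemma 1** *The rule set $F_h$ has $\mathbb EN=\mu$ and $\mathbb EN^2\le2\mu$. It is $2g^h$-listable and $(g^h/2,\;2^{-h}/10)$-opaque. It can be constructed, together with a $6^h$-coloring, in time $\mu^{-O(3^h)}$. Its costs and probabilities are ratios of integers of magnitude at most $\mu^{-O(h)}$.*

**Comments:** First, the factor $g$ arises as follows. Suppose that listing $F_j$ costs $\kappa$. A natural strategy lists a cell's entry, and goes further only if it finds a true rule there, which happens with probability about $\mu$. It then lists $F^v$ for each $v$ in a vertex cover, and this almost always refutes every rule of the cell. The expected cost is about $\kappa+\mu\cdot\tau\cdot\kappa/(m\mu)=g\kappa$.

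Second, the entry prevents a strategy from profiting by examining only a few vertices in each of many cells. Omitting a vertex of the cover saves a $1/m$ fraction of the entry's cost, but gives up at least a $1/m$ fraction of the cell's rules.

Third, a single cell leaks information as soon as its entry is listed. The exits are so unlikely to succeed that a great many cells must contribute, and their leaks average out. This restores opacity, and so allows the step to be repeated.

## 3 From Rule Sets to Trees

Let $F=F_h$, $R=6^h$ and $r=R+1$. For $1\le i\le R$, let $I_i$ consist of the experiments of color $i$ and one "blank" symbol $*_i$. Let $I_0$ be the set of rules. We view each rule $t$ as a tuple $(t_1,\dots,t_R)\in I_1\times\dots\times I_R$, with blanks for the colors that it does not use. The members of $I_0,\dots,I_R$ are called *items*, and $\nu$ denotes their total number.

A *selection* $y=(t,x_1,\dots,x_R)$ takes one item from each $I_i$. It is *consistent* if $x_i=t_i$ for all $i$. An AND of $r$ ORs can demand a selection, but it cannot demand a consistent one. We will instead make the inconsistent selections expensive to confirm.

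**Signatures:** Let $\ell=2\lceil 8\ln\nu\rceil$. Give each $x\in I_1\cup\dots\cup I_R$ a word $\gamma(x)\in\{0,1\}^\ell$ such that
$$x\ne x'\quad\Longrightarrow\quad \#\{k:\ \gamma_k(x)=1,\ \gamma_k(x')=0\}\;\ge\;\ell/8 . \tag{2}$$
Such words can be found in time polynomial in $\nu$. Greedily choose words of length $\ell/2$ at pairwise distance at least $\ell/8$, and append to each its complement. By Hoeffding's inequality, each choice excludes at most an $e^{-\ell/16}\le1/\nu$ fraction of the candidates.

Let $S=R\ell$, and identify the *stages* $s=1,\dots,S$ with the pairs $(i,k)$, where $1\le i\le R$ and $1\le k\le\ell$. Each item has a signature:

- for $x\in I_i$ with $i\ge1$, put $a_x(i,k)=\gamma_k(x)$, and $a_x(i',k)=0$ when $i'\neq i$;
- for a rule $t\in I_0$, put $a_t(i,k)=-\gamma_k(t_i)$;
- for every item $x$, put $a_x(0)=a_x(S+1)=0$.

Let $A_y$ be the sum of the signatures of the items of $y$, so that $A_y(i,k)=\gamma_k(x_i)-\gamma_k(t_i)$. If $y$ is consistent, then $A_y$ is identically zero. Otherwise, by Equation 2, it equals 1 in at least $\ell/8$ stages.

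**Blocks:** Define
$$\Lambda=8r^2\,2^h,\qquad \rho=\frac{\mu^2}{\nu^{\,r+1}},\qquad B=\frac1{\mu\rho^r},\qquad b=\frac{B}{r^2\ell},\qquad \sigma=\Lambda^{-2r(S+1)},\qquad \pi=\mu\rho^r\sigma. \tag{3}$$
Every item $x$ receives its own *auxiliary* experiments, shown in Table 1.

| Experiment | Cost | Success probability |
|---|---|---|
| gate | $2^h$ | $\rho$ |
| stage $s$, for $s=0,\dots,S$ | $b\,\Lambda^{2rs}$ | $\Lambda^{\,a_x(s+1)-a_x(s)-2}$ |

Table 1: The Auxiliary Experiments of an Item $x$

Each signature takes its values in $\{0,1\}$ or in $\{0,-1\}$, so every stage probability is at most $1/\Lambda$. Let $\mathrm{Chain}(x)$ be the AND of the auxiliary experiments of $x$, together with $x$ itself if $x$ is an experiment of $F$. A *block* is the depth-three tree
$$\bigwedge_{i=0}^{R}\ \bigvee_{x\in I_i}\ \mathrm{Chain}(x).$$
No experiment occurs twice in it. A strategy *confirms* the block if, for some selection, it performs every experiment in the $r$ chains of that selection, and all of them succeed.

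The stage experiments of a selection all succeed with probability $\sigma$, whichever selection it is. Selections differ in how early their failures appear. An inconsistent selection is $\Lambda$ times too likely to survive until certain stages, and then has to pay for them.

**Lemma 2** *Some strategy with $C[\Theta]\le4g^h$ confirms the block with probability at least $\pi/2$. Every strategy $\Theta$ confirms it with probability at most*
$$\pi\left(\frac{4\,C[\Theta]}{g^h}+\frac{2^{-h}}{5}\right).$$

**The Tree:** The tree $T$ of Theorem 2 is the OR of $2h/\pi$ disjoint copies of the block and of $J$ *fallback* experiments. (Note that $1/\pi$ is an integer.) Each fallback experiment has cost $2^h/\pi$ and probability $1/2$. The number $J$ is the least positive integer for which $2^J$ is at least the total cost of all experiments in the blocks.

## 4 Unit Costs, and Hill-Climbing

The costs above vary widely, but for fixed $h$ their ratios are polynomially bounded. They can therefore be removed.

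**Lemma 3** *Let $T$ have probabilities at most $1/2$, and positive integer costs with sum $\Sigma$. In time polynomial in $\Sigma$ and the size of $T$, one can construct a unit-cost tree $T'$ whose depth is larger by at most one, and a unit-cost tree $T''$ with all probabilities $1/2$, such that $\mathrm{opt}(T')$ and $\mathrm{opt}(T'')$ both lie between $\mathrm{opt}(T)/4$ and $3\,\mathrm{opt}(T)$.*

An optimal strategy may be too large to write down, so one would be content with a procedure that chooses the next experiment quickly. One might also try to reach such a procedure by hill-climbing. A *polynomial search space* assigns to each tree a set of polynomially long descriptions of strategies that resolve it. We require that an initial element can be computed, that any element can be run, and that its neighbors can be listed, all in polynomial time. As in [Gre93], an element is an "$\epsilon$-local optimum" if no neighbor improves its expected cost by $\epsilon$ or more.

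**Corollary 1** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$, fix any constant $\alpha$, and consider the trees of class (c).*

1. *No randomized polynomial-time procedure resolves every such tree $T$ with expected cost at most $\alpha\cdot\mathrm{opt}(T)$.*
2. *For every polynomial search space and every positive polynomial $P$, some such tree $T$ has a $\frac{1}{P(n)}$-local optimum whose expected cost exceeds $\alpha\cdot\mathrm{opt}(T)$.*

Hence no efficient choice of transformations extends the behavior seen in [Gre93, Section 4] to all and-or trees. The PAO approach [GO91], which estimates the probabilities and then optimizes, meets the same obstacle, as our results hold when the probabilities are given exactly.

**Comparison to Earlier Results:** Sorting by a ratio of cost to probability is optimal at depth one [SK75], and a depth-first strategy is optimal at depth two [BÜ00, GHJM06]. Greiner, Hayward, Jankowska and Molloy [GHJM06] show that depth-first strategies can be very poor on deeper trees, and leave the complexity of the general problem open. Happach, Hellerstein and Lidbetter [HHL22] approximate the best *non-adaptive* strategy within a factor of 8, in time that is polynomial for unit costs. Theorem 1 shows that their guarantee has no adaptive counterpart unless P = NP. It also separates and-or trees from linear threshold functions, which admit an adaptive factor of 3 [DHK14].

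Earlier hardness results concern richer structures: redundant knowledge bases [Gre91], monotone DNF formulas with shared variables [CQK89, AHKÜ17], and general formulas [ZLR26]. We know of no earlier inapproximability result for trees.

Several of our ingredients are standard. The connection between rare successes and covering appears in [CQK89, AHKÜ17]. Enlarging a gap by substituting an instance into itself is a classical device; see, e.g., [KMR97]. The quantity $\mathbb E(1-L)_+$ is the total variation distance between the laws of the record with and without a planted true rule, and codewords are the usual way of testing equality. The new steps are the cell of Figure 1, which multiplies the opacity cost by $g$ with almost no loss, and the use of stage costs to enforce consistency between independent subtrees.

## A Proofs

We use two facts repeatedly.

**(P1)** Given the record, the unperformed experiments keep their independent prior distributions. Hence, if $Z_1$ and $Z_2$ depend on disjoint sets of experiments, then
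$$\mathbb E[Z_1Z_2\mid\text{record}]=\mathbb E[Z_1\mid\text{record}]\;\mathbb E[Z_2\mid\text{record}],$$
and each factor depends only on the part of the record that concerns its own set.

**(P2)** Fixing all outcomes outside a set of experiments turns any strategy into a strategy on that set. Hence a bound such as opacity applies to that part of any larger strategy. It also applies conditionally on any event determined by the outside experiments.

**Proof of Lemma 1:** We show by induction that, for $0\le j\le h$, the rule set $F_j$

1. has $\mathbb EN=\mu$ and $\mathbb EN^2\le s_j\mu$, where $s_j=\exp((3^j-1)m\mu)$;
2. is $u_j$-listable, where $u_j=(g(1+2m\mu))^j$;
3. is $(\kappa_j,\delta_j)$-opaque, where $\kappa_j=(g/(1+6\mu))^j$ and $\delta_j=7\cdot10^j m\mu$.

By Equation 1, $s_h\le2$, $u_h\le2g^h$, $\kappa_h\ge g^h/2$ and $\delta_h\le2^{-h}/10$, as required.

All three claims hold for $F_0$; for the third, note that $L=1$ unless the single experiment is performed. Now assume them for some $j<h$. Write $\kappa=\kappa_j$, $\delta=\delta_j$ and $\eta=2\cdot3^jm\mu$. Since $s_j\le1+\eta$, the count $N$ of $F_j$ satisfies
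$$\mathbb E[N;\,N\ge2]\;\le\;\mathbb E[N(N-1)]\;\le\;\eta\mu. \tag{4}$$
Within a cell, let $N_0$ and $N_v$ count the true rules of $F^0$ and $F^v$. Let $Y=\sum_{uv}N_uN_v$, where $\sum_{uv}$ always ranges over the edges. The cell has $N_0Yw$ true rules, where $w\in\{0,1\}$ is the outcome of its exit. We measure costs within a cell *before* the division by $M$, so that the cost in $F_{j+1}$ is the average of the costs in its cells.

*Moments.* The expected number of true rules in $F_{j+1}$ is $M\cdot m\mu^3\cdot\mu^3/m=\mu$. In $\mathbb EY^2$, a pair of equal edges contributes at most $s_j^2\mu^2$, and a pair of distinct edges at most $s_j\mu^3$. Therefore
$$\mathbb E(N_0Y)^2\;\le\;m\mu^3\,s_j^3\,(1+m\mu). \tag{5}$$
The cells are independent, so the second moment for $F_{j+1}$ is at most
$$M\cdot\frac{\mu^3}{m}\cdot m\mu^3s_j^3(1+m\mu)+\mu^2\;\le\;\mu\,s_j^3(1+2m\mu)\;\le\;s_{j+1}\mu .$$

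*Listing.* Let $U$ be a smallest vertex cover. In each cell, list $F^0$. If $N_0\ge1$, list $F^v$ for all $v\in U$, and then list $F^u$ for each $u\notin U$ that has a neighbor $v$ with $N_v\ge1$. Finally, perform the exit if $N_0Y\ge1$. This determines every rule of the cell.

The decision to list a copy is independent of that copy's outcomes. A vertex $u\notin U$ is listed with probability at most $\deg(u)\,\mu^2$. So the expected cost in a cell is at most
$$u_j+\big(\tau\mu+2m\mu^2\big)\frac{u_j}{m\mu}+m\mu^3\cdot\mu^{-2}\;=\;u_j(g+2\mu)+m\mu\;\le\;u_{j+1}.$$

*Opacity: one cell.* Fix a strategy $\Theta$ on $F_{j+1}$, and fix a cell. Let $C_0$, $C_v$ and $C_w$ be the expected costs spent on its entry, on $F^v$ and on its exit. Put $C_V=\sum_vC_v$. Let $W$ be the indicator that the exit is performed. Define
$$L_0=\frac{\mathbb E[N_0\mid\text{record}]}{\mu},\qquad L_v=\frac{\mathbb E[N_v\mid\text{record}]}{\mu},\qquad X=\frac{\mathbb E[N_0Y\mid\text{record}]}{m\mu^3}.$$
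Each has mean 1, and by (P1), $X=L_0\cdot\frac1m\sum_{uv}L_uL_v$. We claim that
$$\mathbb E[XW]\;\le\;\frac{C_0+C_V+C_w}{\kappa_{j+1}}+9\delta+3\eta. \tag{6}$$

To prove this, put
$$D_v=(1-L_v)_+,\qquad D=\frac1m\sum_vD_v,\qquad K=1-\frac1m\sum_{uv}(1-D_u)(1-D_v).$$
Then $0\le K\le1$, and $K\le3D$ because all degrees are at most 3.

Form a vertex cover by taking each $v$ independently with probability $D_v$, and then adding an endpoint of each uncovered edge. Its expected size is at most $mD+m(1-K)$. Hence $\tau/m\le D+1-K$, and so
$$gK\;\le\;K+\frac\tau m\;\le\;1+D. \tag{7}$$

As $L_v\ge1-D_v\ge0$, we have $X\ge L_0(1-K)$. Using $\mathbb EX=\mathbb EL_0=1$,
$$\mathbb E[XW]\;=\;1-\mathbb E[X(1-W)]\;\le\;1-\mathbb E[L_0(1-K)(1-W)]\;\le\;\mathbb E[L_0K]+\mathbb E[L_0W].$$
By Equation 7,
$$L_0K\;\le\;(L_0-1)_+K+K\;\le\;\frac{(L_0-1)_++L_0D}{g}+3D .$$
Together these give
$$\mathbb E[XW]\;\le\;\frac{\mathbb E(L_0-1)_++\mathbb E[L_0D]}{g}+3\,\mathbb ED+\mathbb E[L_0W]. \tag{8}$$

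We bound the four expectations on the right. By opacity and (P2), $\mathbb ED_v\le m\mu\,C_v/\kappa+\delta$, since the costs in $F^v$ were multiplied by $1/(m\mu)$. As $|V|\le2m$, we obtain
$$\mathbb E(L_0-1)_+\le\frac{C_0}{\kappa}+\delta,\qquad\qquad \mathbb ED\le\frac{\mu\,C_V}{\kappa}+2\delta .$$

For any function $f$ of the record with values in $[0,1]$, Equation 4 gives
$$\mathbb E[L_0f]\;=\;\frac{\mathbb E[N_0f]}{\mu}\;\le\;\frac{\mathbb E[f;\,N_0=1]}{\mu}+\eta. \tag{9}$$
The event $N_0=1$ has probability at most $\mu$, and is determined outside $F^v$. So by (P2),
$$\mathbb E[D_v;\,N_0=1]\;\le\; m\mu\,C_v/\kappa+\delta\mu .$$
Taking $f=D_v$ in Equation 9 and summing over $v$,
$$\mathbb E[L_0D]\;\le\;\frac{C_V}{\kappa}+2(\delta+\eta).$$
Finally, take $f=W$. Since $\mathbb EW=\mu^2C_w$ and $g\kappa\le2^h\le1/\mu$,
$$\mathbb E[L_0W]\;\le\;\mu C_w+\eta\;\le\;\frac{C_w}{g\kappa}+\eta .$$
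Substituting these four bounds into Equation 8, and using $1/g+3\mu\le(1+6\mu)/g$, proves Equation 6.

*Opacity: all cells.* Let $X_i$ and $W_i$ denote the above variables for the $i$-th cell, and let $\bar X=\frac1M\sum_iX_i$. By (P1), $\mathbb E[X_iX_k]=1$ for $i\neq k$, so the $X_i$ are uncorrelated. By Jensen's inequality and Equation 5,
$$\mathbb EX_i^2\;\le\;\frac{s_{j+1}}{m\mu^3}\;\le\;\mu^{-3}.$$
Hence $\bar X$ has variance at most $\mu^{-3}/M=\mu^2$, and $\mathbb E(1-\bar X)_+\le\mu$.

Let $L$ be the normalized posterior count for $F_{j+1}$. A cell whose exit was not performed contributes exactly $X_i/M$ to $L$, and every other cell contributes a nonnegative amount. So $L\ge\bar X-\frac1M\sum_iX_iW_i$. Averaging Equation 6 over the cells,
$$\mathbb E(1-L)_+\;\le\;\frac{C[\Theta]}{\kappa_{j+1}}+9\delta+3\eta+\mu\;\le\;\frac{C[\Theta]}{\kappa_{j+1}}+\delta_{j+1}.$$
This completes the induction.

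*Colors and size.* Greedily split $V$ into four independent sets. Use one palette of $6^j$ colors for all entries, one such palette for each of the four sets, and one further color for all exits. This colors $F_{j+1}$ with at most $6^{j+1}$ colors.

Each step multiplies the number of experiments by at most $\mu^{-6}$, and turns $z$ rules into $Mmz^3\le\mu^{-6}z^3$ rules. Both numbers therefore end at $\mu^{-O(3^h)}$. Each cost is a product of at most $h$ factors from $\{\mu^5,\ \mu^4/m,\ \mu^3\}$, and each probability is $\mu$ or $\mu^3/m$. □ (Lemma 1)

**Proof of Lemma 2:** *Stage costs.* For a selection $y$, consider performing its $r(S+1)$ stage experiments in a fixed order, stopping at the first failure. Let $\Gamma_y$ be the least expected cost over all orders.

Exchanging adjacent experiments shows that it is optimal to sort by $c(e)/(1-p(e))$. This ratio lies between $c(e)$ and $2c(e)$, and the costs of consecutive stages differ by a factor greater than 2. So the optimal order proceeds stage by stage.

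The exponents in Table 1 telescope, so this order reaches stage $s$ with probability $\Lambda^{A_y(s)-2rs}$. It then performs between 1 and $r$ experiments of cost $b\Lambda^{2rs}$. Thus
$$b\sum_{s=0}^S\Lambda^{A_y(s)}\;\le\;\Gamma_y\;\le\;rb\sum_{s=0}^S\Lambda^{A_y(s)} .$$
Since $S+1\le r\ell$ and $b\Lambda\ell/8=2^hB$, it follows that
$$\Gamma_y\le B\ \text{ if $y$ is consistent},\qquad\qquad \Gamma_y\ge2^hB\ \text{ if not}. \tag{10}$$
The same telescoping shows that all stage experiments of $y$ succeed with probability $\sigma$.

Next, any strategy $\Theta$ on these experiments satisfies
$$\Pr[\,\Theta\text{ performs all of them, and all succeed}\,]\;\le\;\frac{\sigma\,C[\Theta]}{\Gamma_y}. \tag{11}$$
To see this, follow the branch of $\Theta$ on which every outcome is a success. If that branch omits an experiment, the left side is 0. Otherwise the left side is $\sigma$, and the order along that branch shows that $C[\Theta]\ge\Gamma_y$.

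*The first claim.* List $F$. If there is a true rule, pick one, and perform the $r$ gates of its consistent selection. If these all succeed, perform the selection's stage experiments in the optimal order. Since $\Pr[N\ge1]\le\mu$ and $r2^h\le14^h\le1/\mu$, the expected cost is at most
$$2g^h+\mu\,(r2^h+\rho^rB)\;\le\;2g^h+2\;\le\;4g^h .$$
By Cauchy–Schwarz, $\Pr[N\ge1]\ge\mu^2/\mathbb EN^2\ge\mu/2$. So the block is confirmed with probability at least $\frac{\mu}{2}\rho^r\sigma=\pi/2$.

*The second claim: consistent selections.* Every auxiliary experiment costs at least $2^h$. Indeed, $\rho^{-r}\ge18\nu^3\ge r^2\ell$, so $b\ge1/\mu\ge2^h$. Let $\mathcal A$ be the event that $\Theta$ performs some auxiliary experiment. Then $\Pr[\mathcal A]\le C[\Theta]/2^h$, and the block cannot be confirmed unless $\mathcal A$ occurs.

Halt $\Theta$ just before its first auxiliary experiment, if there is one. The result is a strategy on $F$ whose record determines whether $\mathcal A$ occurs. Let $L$ refer to this record. Given the record, the expected number of consistent selections whose chains are all true is $\mu L\cdot\rho^r\sigma=\pi L$. By Lemma 1, the probability of confirming the block through a consistent selection is therefore at most
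$$\pi\,\mathbb E[L;\mathcal A]\;\le\;\pi\big(\Pr[\mathcal A]+\mathbb E(L-1)_+\big)\;\le\;\pi\left(\frac{C[\Theta]}{2^h}+\frac{2\,C[\Theta]}{g^h}+\frac{2^{-h}}{10}\right). \tag{12}$$

*The second claim: inconsistent selections.* Let $\mathcal G_y$ be the event that the gates whose outcome is a success, whether performed or not, are exactly the $r$ gates of $y$. These events are disjoint.

The probability that all auxiliary experiments of $y$ succeed while $\mathcal G_y$ fails is at most $\rho^r\sigma\cdot\nu\rho$. Summed over the at most $\nu^r$ selections, this is at most $\mu^2\rho^r\sigma=\mu\pi$.

The event $\mathcal G_y$ is determined outside the stage experiments. So for inconsistent $y$, (P2) and Equations 10 and 11 give
$$\Pr[\,\Theta\text{ confirms the block through }y,\text{ and }\mathcal G_y\,]\;\le\;\frac{\sigma}{2^hB}\;\mathbb E[\,\text{cost of }\Theta;\ \mathcal G_y\,].$$
By disjointness, the expectations on the right sum to at most $C[\Theta]$. As $\sigma/B=\pi$, the probability of confirming the block through an inconsistent selection is at most
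$$\pi\left(\frac{C[\Theta]}{2^h}+\mu\right). \tag{13}$$
Now add Equations 12 and 13, using $g\le2$ and $\mu\le2^{-h}/10$. □ (Lemma 2)

**Proof of Theorem 2:** For the upper bound, apply the strategy of Lemma 2 to one block after another, stopping when a block is confirmed. The expected cost is at most $4g^h/(\pi/2)$. With probability at most $(1-\pi/2)^{2h/\pi}\le2^{-h}$, no block is confirmed. In that case, perform fallback experiments until one succeeds; if all $J$ of them fail, perform every remaining experiment. Hence
$$\mathrm{opt}(T)\;\le\;\frac{8g^h}{\pi}+2^{-h}\left(\frac{2\cdot2^h}{\pi}+1\right)\;\le\;\frac{11\,g^h}{\pi}.$$

For the lower bound, let $\Theta$ resolve $T$. On every run it must confirm some block or perform some fallback experiment. Let $C_1$ and $C_2$ be its expected costs on the blocks and on the fallback experiments, respectively. Applying Lemma 2 to each block, by (P2),
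$$1\;\le\;\frac{4\pi C_1}{g^h}+\frac{2h\cdot2^{-h}}{5}+\frac{\pi C_2}{2^h}\;\le\;\frac{4\pi\,C[\Theta]}{g^h}+\frac15 .$$
Thus $\pi\,C[\Theta]\ge g^h/5$.

For the size, note that $r\le7^h$ and $\log\Lambda=O(h)$, while $\ell$ and $\log\nu$ are $O(3^h\log(1/\mu))$. Equation 3 then gives $\log(1/\pi)\le2^{O(h)}\log m$. The number of leaves, the integers that occur, and the running time are all polynomial in $1/\pi$ and $\mu^{-3^h}$. □ (Theorem 2)

**Proof of Lemma 3:** We may use randomized strategies, since each is a mixture of deterministic ones.

*Unit costs.* Replace each experiment $e$, of cost $c$ and probability $p$, by the OR of a *group* of $c$ unit-cost experiments of probability $q$, where $1-(1-q)^c=p$. Call the result $T_1$. Performing whole groups shows that $\mathrm{opt}(T_1)\le\mathrm{opt}(T)$.

Conversely, we can simulate a strategy for $T_1$ on $T$. For each $e$, independently draw $k_e\in\{1,\dots,c\}$ with $\Pr[k_e=k]=q(1-q)^{k-1}/p$. Answer the $k$-th request made in the group of $e$ as follows.

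- If $k<k_e$, report a failure.
- If $k=k_e$, perform $e$ and report its outcome.
- If $k>k_e$, report a failure if $e$ failed. Otherwise report a fresh outcome with success probability $q$.

The answers are independent, each with success probability $q$. Whenever they determine the value of a group, $e$ has been performed and has that value. So the simulation resolves $T$.

Let $z_k$ be the probability that a $k$-th request is made in the group of $e$ when the first $k-1$ answers in that group are set to failures. Then $e$ is performed with probability $\frac qp\sum_k(1-q)^{k-1}z_k$. This sum is at most the expected number of requests in the group. Since $cq\le-\ln(1-p)\le2p$, we get $\mathrm{opt}(T)\le2\,\mathrm{opt}(T_1)$.

To obtain $T'$, replace each $q$ by a binary fraction in $(0,1)$ that has $O(\log\Sigma)$ digits and lies within $1/(2\Sigma^2)$ of $q$. This changes the law of the outcomes by at most $1/(2\Sigma)$ in total variation. It therefore changes the expected cost of any strategy by at most $1/2\le\mathrm{opt}(T_1)/2$. Hence
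$$\mathrm{opt}(T)/4\;\le\;\mathrm{opt}(T')\;\le\;\tfrac32\,\mathrm{opt}(T).$$

*Fair coins.* To obtain $T''$, replace each leaf of $T'$, with binary probability $0.d_1\cdots d_k$ and $d_k=1$, by
$$e_1\circ_1\big(e_2\circ_2(\cdots(e_{k-1}\circ_{k-1}e_k))\big).$$
Here the $e_i$ are fair unit-cost experiments, and $\circ_i$ is OR if $d_i=1$ and AND otherwise. This subtree is true with the required probability. Evaluating it from the left costs at most 2 in expectation, so $\mathrm{opt}(T'')\le2\,\mathrm{opt}(T')$.

Conversely, a strategy for $T''$ can be simulated on $T'$. When it first touches a subtree, perform the corresponding leaf, and sample the subtree's outcomes conditionally on that value. Hence $\mathrm{opt}(T')\le\mathrm{opt}(T'')$. □ (Lemma 3)

**Proof of Theorem 1:** We use the following known result [BK99]; see also [AK00]. There is a constant $\theta>0$ such that, given a graph of maximum degree 3 and an integer $k$, it is NP-hard to distinguish $\tau\le k$ from $\tau\ge(1+\theta)k$.

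We may delete isolated vertices. We may also assume $k\ge m/3$, since $\tau\ge m/3$ always holds. Put $g_0=1+k/m$. In the first case $g\le g_0$, and in the second $g\ge(1+\theta/4)\,g_0$. By Theorem 2,
$$\mathrm{opt}(T)\le\frac{11\,g_0^h}{\pi}\ \text{ in the first case},\qquad \mathrm{opt}(T)\ge\frac{(1+\theta/4)^h\,g_0^h}{5\pi}\ \text{ in the second}.$$
Both bounds can be computed, and their ratio is $(1+\theta/4)^h/55$.

For classes (b) and (c), rescale the costs so that the least is 1, round them up to integers, and apply Lemma 3. The rounding shrinks the gap by a factor of at most 2, and the lemma by a factor of at most 12.

For all three classes, we thus obtain a gap of $\Omega((1+\theta/4)^h)$ in time at most $m^{2^{ah}}$, where $a$ is an absolute constant. A sufficiently large constant $h$ makes the gap exceed $\alpha$, and the reduction is then polynomial.

For the last statement, take $h=\lfloor(\log_2\log_2m)/a\rfloor$. The running time and the number $n$ of leaves are at most $m^{\log_2m}$, so $\log_2n\le(\log_2m)^2$. The gap is $\Omega((\log m)^{3\beta})$, where $\beta=\log_2(1+\theta/4)/(3a)$. For large $m$, this exceeds $(\log n)^\beta$. □ (Theorem 1)

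**Proof of Corollary 1:** On a tree of class (c), every run of a resolving strategy costs between 1 and $n$, and we can generate the outcomes ourselves. By Hoeffding's inequality, $O(n^2)$ simulated runs estimate its expected cost to within $1/2$, with probability at least $0.9$. If that cost is at most $\alpha\cdot\mathrm{opt}(T)$, adding $1/2$ to the estimate approximates $\mathrm{opt}(T)$ within $\alpha+1$. Part 1 now follows from Theorem 1.

For Part 2, let $\epsilon=1/P(n)$ and hill-climb in the manner of [Gre93]. At each step, use fresh samples to estimate the costs of the current element and its neighbors to within $\epsilon/8$. Move if some neighbor appears better by more than $\epsilon/2$, and stop otherwise.

If all estimates are accurate, each move gains at least $\epsilon/4$. There are then at most $4n/\epsilon$ moves, and the last element is an $\epsilon$-local optimum. Polynomially many samples make this happen with probability at least $0.9$. If every $\epsilon$-local optimum cost at most $\alpha\cdot\mathrm{opt}(T)$, estimating the cost of the last element would again put NP in BPP. □ (Corollary 1)

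**Further Extensions:** Exchanging AND with OR, and success with failure, gives the same results for trees rooted at an AND node. We leave two questions open. The first is whether a constant factor is achievable at depth three. The second is the best factor achievable in general: our exponent $\beta$ is small, and our results do not exclude a polylogarithmic approximation.
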